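# DPO Rechained: A Loss That Finds the Nash Policy Is Secretly a Full Preference Model (Convex or Not)

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) reaches its target policy by minimizing one supervised loss, with no model of preferences on the side. When preferences do not come from a reward, the standard target is the Nash policy. We show that DPO's trick cannot reach it. With $n$ responses, a loss whose near-minimizers can be chosen continuously needs $n(n-1)/2$ outputs, the size of the *entire* preference model. With one output fewer, its error is bounded below by a constant that does not depend on the loss. This holds for convex and non-convex losses, every smooth strongly convex regularizer, and arbitrarily close to a Bradley–Terry model. The proof gives a general obstruction to turning an estimating equation into a loss, even approximately. We also apply it to on-policy DPO, multi-head models and maximal lotteries.

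## 1. Introduction

A normative theory tells an algorithm designer which choices are allowed. It should also say which goals are out of reach. For losses, the relevant theory is Savage's (1971): it asks which features of a distribution can be recovered by minimizing an expectation.

Preference optimization has mostly explored what is allowed. DPO (Rafailov et al., 2023) replaced reward modeling by a loss on the policy. Zhou et al. (2026) showed how much of its design can be changed: the regularizer, the link between rewards and choices, and even the convexity of the loss. Their human choice models still rest on a scalar utility. A population of annotators need not have one, since its majorities can cycle.

The usual remedy is to aim for the Nash policy of the preference game (Munos et al., 2024; Swamy et al., 2024), which has minimax-optimal welfare guarantees (Gölz et al., 2025). Its algorithms fit a preference model, play a game, or move their objective as training proceeds (Calandriello et al., 2024; Rosset et al., 2024). This raises two questions:

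*Can some loss, chosen with all the freedom now available, do for the Nash policy what DPO does for rewards? If it needs auxiliary outputs, how many?*

**We answer both.**

- *On the Nash policy.* The answer is exactly $n(n-1)/2$ outputs, while the policy has $n-1$ coordinates. Below this number the error cannot be made arbitrarily small (Theorem 4.3).
- *On losses in general.* We attach a matrix to each perturbation of the data that leaves a target unchanged. In a precise sense, a loss can ignore the perturbation only if this matrix has real eigenvalues (Theorem 4.1). The statement assumes no smoothness, convexity or uniqueness of minimizers.
- *On algorithm design:*
  1. The on-policy version of a DPO variant cannot be replaced by an offline loss with fewer outputs either.
  2. A symmetric convex loss with $k$ heads per response has an error floor independent of $n$. On the other hand, $O(\log(1/\varepsilon))$ heads suffice for error $\varepsilon$.
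  3. Full rankings do not help, but two independent comparisons per example remove the obstruction.

Proofs are in the Appendix.

## 2. Basic definitions

Fix a prompt with $n\ge3$ responses. A policy is a point $\pi$ of the simplex $\Delta_n$. Let $T=\mathbf 1^\perp$, and let $P$ be the orthogonal projector onto $T$. Preferences are described by the *margin matrix*
$$A_{yy'}=p(y\succ y')-p(y'\succ y).$$
It is skew-symmetric, so it has $n(n-1)/2$ free entries.

An observation is a pair, drawn from a known distribution $\mu$ with full support, together with its winner. Its law is affine in $A$. If $y$ beats $y'$, put $\hat A=(e_ye_{y'}^\top-e_{y'}e_y^\top)/\mu(\{y,y'\})$, so that $\mathbb E\hat A=A$.

### 2.1 DPO and its relatives

A *regularizer* is a convex function $R$ on $\Delta_n$, minimized at a full-support policy $\pi_{\rm ref}$. We require it to be $C^2$ on the relative interior, with Hessian $H$ positive definite on $T$. Examples are $\tau\,\mathrm{KL}(\cdot\|\pi_{\rm ref})$ and the Bregman divergences and $f$-divergences with this regularity. The former are those used by Zhou et al. (2026), and the latter by Wang et al. (2024).

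The implicit reward of a policy is $r=P\nabla R(\pi)$. A DPO variant pays $\psi(r_{y'}-r_y)$ when $y$ beats $y'$. For DPO itself, $\psi(z)=\log(1+e^z)$.

### 2.2 The Nash policy

The Nash policy $\pi^*(A)$ is a best response to itself: it maximizes $\pi\mapsto\pi^\top A\pi^*-R(\pi)$. When it has full support, which is automatic for KL, it is characterized by
$$P\big(A\pi^*-\nabla R(\pi^*)\big)=0. \tag{1}$$
For $R=0$, a Nash policy is called a *maximal lottery* (Fishburn, 1984).

## 3. Foundation

Let $V$ be a Euclidean space of dimension $N$, and let $\Omega\subset V$ be nonempty, open and convex. A point $p\in\Omega$ parametrizes the law of the data affinely. The goal is to learn a target $x:\Omega\to\mathbb R^m$. For preferences, $p=A$ and $m=n-1$.

### 3.1 On direct losses

**Definition 3.1.** A *direct loss with $d$ outputs* consists of a set $\Theta\subset\mathbb R^d$, a real-valued risk $L(\theta,p)$ that is affine in $p$ and has a minimizer in $\Theta$ for every $p\in\Omega$, and a decoder $\hat x:\Theta\to\mathbb R^m$. Its *Bayes risk* and *bias* are
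$$\underline L(p)=\min_\theta L(\theta,p),\qquad \sup_{p\in\Omega}\ \sup_{\theta\in\arg\min L(\cdot,p)}|\hat x(\theta)-x(p)|.$$
It is *stable* if, for every $\eta>0$, some continuous $\theta_\eta:\Omega\to\Theta$ satisfies $L(\theta_\eta(p),p)\le\underline L(p)+\eta$ on $\Omega$.

The expectation of any per-observation loss is affine in $p$. The definition therefore allows margins, importance weights, partition functions and auxiliary heads, followed by arbitrary post-processing.

Counting outputs requires some condition like stability, because the digits of one real number can encode all of $p$. The condition is mild.

**Lemma 3.2.** *A direct loss is stable if $\Theta$ and each $L(\cdot,p)$ are convex, or if some minimizer depends continuously on $p$. If $\Theta$ and $L$ are definable from real arithmetic, comparisons and $\exp$, the loss is stable on some ball in $\Omega$.*

Proof in Appendix I.

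### 3.2 On targets

**Definition 3.3.** A continuous target $x$ is *regular* if it solves an equation $g(x(p),p)=0$ with the following properties.

- The function $g(x,p)=g(x,0)+g^\circ(x,p)\in\mathbb R^m$ is $C^1$, for $x$ in an open set containing $x(\Omega)$, and $g^\circ$ is linear in $p$.
- The matrix $M(p)=\partial_xg(x(p),p)$ is invertible.
- The linear map $z_p:B\mapsto g^\circ(x(p),B)$ from $V$ to $\mathbb R^m$ is onto.

A direction $B\in V$ is *neutral* at $p$ if $z_p(B)=0$. Its *twist* is the matrix
$$C_p(B)=\partial_xg^\circ(x(p),B)\,M(p)^{-1}.$$
A subspace of $V$ is *real* at $p$ if all its elements are neutral and have twists with only real eigenvalues.

Small moves in a neutral direction do not change the target. The twist describes how nearby level sets of the target move along the way. A non-real eigenvalue means that they rotate around the level set of $p$.

## 4. The Wall

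### 4.1 Step 1, from twist to curvature

A loss ignores a direction when the same output stays optimal along it. The Bayes risk is then affine in that direction. The next theorem, our main technical result, limits the directions that can be ignored.

**Theorem 4.1.** *Let $x$ be a regular target. Suppose that, at every point of $\Omega$, every real subspace has codimension at least $d^*$ in $V$. For every sufficiently small $\rho>0$ there is $\varepsilon>0$ with the following property. For **every** direct loss with bias below $\varepsilon$, there are a closed ball in $\Omega$, with center $p$ and radius $\rho$, and a subspace $W\subset V$ of dimension $d^*$, such that*
$$\underline L(p)>\tfrac12\big(\underline L(p+B)+\underline L(p-B)\big)\qquad\text{for all }B\in W,\ |B|=\rho. \tag{2}$$

Proof in Appendix II. The difficulty is that $\varepsilon$ must not depend on the loss. Bayes risks can be non-smooth, and their curvatures in different directions can have unrelated orders of magnitude.

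### 4.2 Step 2, from curvature to outputs

**Corollary 4.2.** *Under the same hypotheses, there is $\varepsilon>0$ such that every stable direct loss with fewer than $d^*$ outputs has bias at least $\varepsilon$.*

Proof in Appendix I.

### 4.3 Step 3, the Nash policy

**Theorem 4.3.** *Fix **any** regularizer and **any** nonempty open convex set $\Omega$ of margin matrices on which the Nash policy has full support. There is $\varepsilon>0$ such that every stable direct loss with*
$$d<\frac{n(n-1)}2$$
*outputs has bias at least $\varepsilon$ for the Nash policy. A convex loss with $n(n-1)/2$ outputs has bias zero.*

The proof, in Appendix III, shows that the only real subspace is $\{0\}$. Thus (2) holds with $W=V$. For any sufficiently accurate loss, stable or not, there is a matrix $A$ such that $A+B$ and $A-B$ share no minimizer, whichever $B$ of norm $\rho$ we choose. This includes all the $B$ that leave the Nash policy unchanged.

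By Lemma 3.2, a definable loss with too few outputs also has positive bias, with no stability assumption.

The set $\Omega$ can be an arbitrarily small ball around a Bradley–Terry model. This suggests a reading of DPO's economy: a Bradley–Terry model has $n-1$ parameters, so the policy is large enough to store it. Once all nearby preferences are admitted, the loss needs room for every margin.

## 5. Aftermath

### 5.1 No way home

On-policy DPO draws both responses from the current policy and does not differentiate through the sampling (Guo et al., 2024; Calandriello et al., 2024). Its stationary policies solve, for every $y$,
$$\sum_{y'}\pi_y\pi_{y'}\Big[(1+A_{yy'})\psi'(r_{y'}-r_y)-(1-A_{yy'})\psi'(r_y-r_{y'})\Big]=0. \tag{3}$$
One might hope to reach the same policy offline by redesigning the loss.

**Theorem 5.1.** *Let $\psi$ be $C^2$, with $\psi'(0)\ne0$ and $\psi''(0)\ne0$. On a small enough ball $\Omega$ around $A=0$, equation (3) has a unique continuous branch of solutions through $\pi_{\rm ref}$. The conclusions of Theorem 4.3 hold for this target.*

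Proof in Appendix IV. The offline data here are unlimited and cover every pair, so this gap between online and offline training is not caused by poor coverage.

### 5.2 Attack of the clones

A natural compromise gives each response $k$ numbers, such as several reward heads or an embedding (Zhang et al., 2025). Call a loss *symmetric with $k$ heads* if $\Theta\subset(\mathbb R^k)^n$ and both $\Theta$ and $L$ are invariant under relabeling the responses.

**Theorem 5.2.** *Let $R=\tau\,\mathrm{KL}(\cdot\|\pi_{\rm ref})$, with $\pi_{\rm ref}$ and $\mu$ uniform. Let $\Omega$ consist of all margin matrices with entries in $(-1,1)$, and measure bias in $\ell_1$. Let $b(k,n)$ be the infimum of the bias for the Nash policy over convex symmetric losses with $k$ heads. There is $\varepsilon(k,\tau)>0$ such that, for **all** $n\ge2k+2$,*
$$\varepsilon(k,\tau)\ \le\ b(k,n)\ \le\ \frac3{\sqrt\tau}\left(\frac{4+\tau^2}{4+2\tau^2}\right)^{k/2}.$$
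*The lower bound also holds for non-convex symmetric losses whose minimizer is unique and continuous in $A$.*

Proof in Appendix V. No fixed number of heads achieves arbitrary accuracy. The loss behind the upper bound stores $k$ rounds of self-play in its $k$ heads.

### 5.3 Half-life

Without regularization, the local count is roughly halved.

**Theorem 5.3.** *Let $n$ be odd, and let $A_0$ have rank $n-1$ and a positive vector in its kernel. On every sufficiently small ball around $A_0$, the maximal lottery is unique, and the following hold. Stable direct losses with fewer than $(n^2-1)/4$ outputs have bias bounded away from zero. Some stable direct loss with $(n^2-1)/4$ outputs has bias zero.*

Proof in Appendix VI. An odd preference cycle with equal margins, with all other pairs tied, is such an $A_0$.

### 5.4 It takes two

Suppose each annotator reports a full ranking. Moving probability between two rankings that differ by an adjacent swap changes exactly one margin. Near the uniform distribution on rankings, there is therefore a family of populations parametrized affinely by $A$. Theorem 4.3 applies to this family, so rankings do not reduce the number of outputs.

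Independent observations do reduce it. The following is the two-sample construction of Casalaina-Martin et al. (2017), which Gemp et al. (2024) used for games.

**Lemma 5.4.** *Let $\hat A,\hat A'$ come from two independent observations, and suppose the Nash policy has full support. It is then the only stationary point, and the minimizer, of the expected loss*
$$\mathbb E\,\big\langle P(\hat A\pi-\nabla R(\pi)),\ P(\hat A'\pi-\nabla R(\pi))\big\rangle$$
*over full-support policies.*

Proof in Appendix III. This risk is quadratic in $A$, so Definition 3.1 does not cover it. By Theorem 4.3, the second observation lowers the number of outputs from $n(n-1)/2$ to $n-1$.

### 5.5 The usual suspects

Counting outputs is the subject of elicitation complexity (Lambert et al., 2008; Frongillo & Kash, 2021). Its standard lower bounds show that some level set of the target contains no large affine piece (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021). Here the level sets *are* affine, so that method stops at $n-1$.

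For smooth losses without auxiliary outputs, Osband's principle gives integrability conditions on the estimating equation (Osband, 1985; Fissler & Ziegel, 2016; Dimitriadis et al., 2020). The real-eigenvalue condition is related to these. It also survives auxiliary outputs, non-smoothness and approximation.

The closest separation we know is due to Jia (2026): exact identifiable elicitation of the $k$-th central moment needs $k$ outputs. That gap disappears under approximation. For bounded data $y$, the two-output loss $(y-a)^2+\gamma\big(v^2-2v(y-a)^k\big)$ on a suitable box has vanishing bias as $\gamma\to0$. Exact lower bounds thus say little about bias in general. Theorem 4.1 rules out every such construction for the Nash policy.

Our proof borrows centered sections from Caffarelli (1992), variational limits from Γ-convergence (Dal Maso, 1993), and the Borsuk–Ulam argument from nonlinear widths (DeVore et al., 1989).

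## 6. Toy example

Take $n=3$ and $R(\pi)=\frac12|\pi-\pi_{\rm ref}|^2$, with $\pi_{\rm ref}$ uniform. Identify $T$ with $\mathbb C$. Write $A=u\mathbf 1^\top-\mathbf 1u^\top+tJ$, where $u\in T$ and $J$ is the rock–paper–scissors matrix, scaled to act on $T$ as $i$. With $w=\pi^*-\pi_{\rm ref}$, equation (1) becomes
$$u=(1-it)w.$$
The level sets of the Nash policy are pairwise skew lines.

Suppose a smooth Bayes risk were affine along these lines, say $\underline L(t,(1-it)w)=a(w)+t\,b(w)$. By concavity, its gradient in $u$ is a constant $v(w)$ along each line. Differentiating in $w$ gives $\nabla a=v$ and $\nabla b=iv$, so $a$ is harmonic. A concave harmonic function is affine. One output is then optimal for different Nash policies, and the loss is biased. Appendix II locates this picture inside an arbitrary sequence of losses.

## 7. Conclusion: to be direct (or to be small)

Under general preferences, one supervised loss cannot deliver the Nash policy with the economy of DPO. The designer can model all comparisons, use pairs of independent observations, solve a game or a fixed-point equation, or accept a bias. Changing the shape of the loss, convex or not, does not remove this choice.

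Our results concern population risks and a single prompt. The error floors come from a compactness argument and are not explicit. Theorem 5.2 shows that they decay at least exponentially in the number of heads, and their exact rate remains open.

# Appendix

Auxiliary lemmas are labeled by letters. A Bayes risk is finite and concave on $\Omega$, hence continuous.

## I. Proofs of Lemma 3.2 and Corollary 4.2

**Lemma 3.2.** A minimizer at $p$ remains $\eta$-optimal on a neighborhood of $p$. In the convex case, average such minimizers with a partition of unity. Convexity keeps the average $\eta$-optimal. The second case is immediate.

The real field with $\exp$ is o-minimal (Wilkie, 1996). In such a structure, a definable family of nonempty sets has a definable selection, and a definable map on a ball is continuous on a smaller ball (van den Dries, 1998, Chapters 3 and 6). Apply this to the sets of minimizers. ∎

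**Corollary 4.2.** Fix $\rho$ and $\varepsilon$ from Theorem 4.1. Suppose a stable loss with $d<d^*$ outputs has bias below $\varepsilon$, and take $p,W$ as in (2). The Borsuk–Ulam theorem says that a continuous map from a sphere in $W$ to $\mathbb R^d$ identifies two antipodal points. So some $B\in W$ with $|B|=\rho$ satisfies $\theta_\eta(p+B)=\theta_\eta(p-B)=\theta$. Then
$$\underline L(p)\le L(\theta,p)\le\tfrac12\big(\underline L(p+B)+\underline L(p-B)\big)+\eta.$$
Let $\eta\to0$ and take a limit point of the vectors $B$. This contradicts (2). ∎

## II. Proof of Theorem 4.1

We suppose that increasingly accurate losses ignore too many directions. We choose a place where their nearly flat directions propagate to nearby points, and magnify it. A non-real eigenvalue then forces the magnified Bayes risk to be flat in a direction that changes the target.

For a convex function $f$ on $\Omega$, put
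$$S_p(D)=f(p+D)+f(p-D)-2f(p),$$
with value $+\infty$ unless both $p\pm D$ lie in $\Omega$. This function is convex, even and zero at $0$. Hence $S_p(tD)\le tS_p(D)$ for $0\le t\le1$. If $h$ differs from $f$ by an affine function and is nonnegative at $q$ and $q\pm D$, then
$$h(q\pm D)\le2h(q)+S_q(D),\qquad S_q(D)\le h(q+D)+h(q-D). \tag{4}$$

### II.1 Two lemmas on convex functions

**Lemma A (centering).** *Let $Q\subset\Omega$ be a closed ball centered at $p$, and let $\eta>0$. There is a function $h$, differing from $f$ by an affine function, with $h\ge0$ on $Q$ and $h(p)=N\eta$, such that the following holds. If $K\ge1$, $p+D\in Q$ and $h(p+D)\le K\eta$, then*
$$h\Big(p\pm\frac D{NK}\Big)\le(N+1)\eta,\qquad\text{and so}\qquad S_p\Big(\frac D{NK}\Big)\le2\eta.$$

*Proof.* Let $\varphi_v(q)=f(p)+\eta+\langle v,q-p\rangle-f(q)$. This function is concave and positive at $p$, so its zero set has measure zero. Thus $v\mapsto\int_Q(\varphi_v)_+$ is differentiable. It is also coercive.

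At a minimizing $v$, write $\varphi=\varphi_v$. The first-order condition says that $p$ is the centroid of the convex body $Q'=\{q\in Q:\varphi(q)\ge0\}$. By Minkowski's centroid inequality, $p+D\in Q'$ implies $p-D/N\in Q'$. Concavity then gives $\eta=\varphi(p)\ge\varphi(p+D)/(N+1)$ for $p+D\in Q'$.

Set $h=(N+1)\eta-\varphi$. Then $h\ge0$ on $Q$, $h(p)=N\eta$, and $Q'=\{h\le(N+1)\eta\}\cap Q$. If $h(p+D)\le K\eta$, convexity gives $p+D/K\in Q'$. Hence $p\pm D/(NK)\in Q'$. ∎

**Lemma B (rotation).** *Let $G_0,G_+,G_-:\mathbb C\to[0,\infty]$ be convex and lower semicontinuous, with $G_0$ bounded near $0$. Let $\zeta\notin\mathbb R$. Suppose that, for all $a,b,u$,*
$$2G_0\Big(\frac{a+b}2\Big)\le G_+(a)+G_-(b),\qquad G_+((1+\zeta)u)+G_-((1-\zeta)u)\le2G_0(u).$$
*Then $G_0$ is bounded on $\mathbb C$.*

*Proof.* Let $m_0(t),m_\pm(t)$ be the means of the three functions on the circle of radius $t$. Put $\kappa=(|1+\zeta|+|1-\zeta|)/2>1$. Average the first inequality with $a,b$ on a common ray, and then average the second:
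$$2m_0(\kappa t)\le m_+(|1+\zeta|t)+m_-(|1-\zeta|t)\le2m_0(t).$$
So $m_0$ is bounded along a sequence of radii tending to infinity.

For $t\ge2|u|$, the function $v\mapsto1+2\,\mathrm{Re}(\bar uv)/t^2$ is a probability density with respect to the uniform law on $|v|=t$. It is at most $2$ and has mean $u$. Jensen's inequality gives $G_0(u)\le2m_0(t)$. ∎

### II.2 Set-up

Shrink $\Omega$ to a small ball of radius $3\rho_0$. We can arrange that $x(\Omega)$ lies in a compact ball $X_0$, and that the values of $\partial_xg$ on $X_0\times\Omega$ lie in a compact convex set of invertible matrices. Let $\Omega_0$ be the concentric open ball of radius $\rho_0$, and fix $\rho\le\rho_0$.

For $p,q\in\Omega$, put $w=x(q)-x(p)$ and $x_s=x(p)+sw$. Since $z_p(q-p)=g(x(p),q)$ and $g(x(q),q)=0$, the fundamental theorem of calculus gives
$$z_p(q-p)=-\Big[\int_0^1\partial_xg(x_s,q)\,ds\Big]w,\qquad z_q(D)-z_p(D)=\Big[\int_0^1\partial_xg^\circ(x_s,D)\,ds\Big]w. \tag{5}$$
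In particular, $|z_p(q-p)|$ and $|w|$ are comparable, and $z_q(D)=z_p(D)+O(|w||D|)$.

Suppose the theorem fails for $\rho$. Then for each $j$ there is a loss with bias below $\varepsilon_j=1/j$ whose convex function $f_j=-\underline L_j$ has this property:

**(F1)** For every $p\in\Omega_0$, every $d^*$-dimensional subspace contains some $B$ with $|B|=\rho$ and $S_p(B)=0$.

Suppose $S_p(D)=0$ and $\theta$ is optimal at $p$. On $[p-D,p+D]$, the function $L(\theta,\cdot)-\underline L$ is affine, nonnegative and zero at the midpoint. So $\theta$ is also optimal at $p+D$, and $|x(p+D)-x(p)|\le2\varepsilon_j$. By (5):

**(F2)** If $S_p(D)=0$, then $z_p(D)=O(\varepsilon_j)$.

*Convention.* Fix a free ultrafilter on the indices $j$. All limits and symbols $O,o$ refer to it, and a relation between sequences need only hold on a set in it. Bounded sequences then converge, and any two real sequences are comparable. We omit the index $j$.

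### II.3 Sites and levels

A *site* is a pair of sequences $(p,\delta)$ with $p\to\bar p\in\Omega_0$, $\delta>0$, $\delta\to0$ and $\varepsilon/\delta\to0$. A *level* is any sequence $\eta>0$.

A bounded sequence $D$ in $V$ is *admissible* for a site and a level if
$$z_p(D)=O(\delta)\qquad\text{and}\qquad S_p(cD)\le\eta\ \text{ for some constant }c>0.$$
Replacing "$\le\eta$" by "$=O(\eta)$" gives the same notion. By convexity, admissible sequences form a vector space. Define two subspaces:
$$U(\eta)=\{\lim D: D\text{ admissible}\},\qquad Z(\eta)=\{\lim z_p(D)/\delta: D\text{ admissible},\ D\to0\}.$$
Both grow with $\eta$, and every element of $U(\eta)$ is neutral at $\bar p$. If $\eta$ bounds $S_p$ on a fixed small ball, then $Z(\eta)=\mathbb R^m$, because $z_{\bar p}$ is onto. We may therefore define
$$k_i=\min\{\dim U(\eta):\dim Z(\eta)\ge i\},\qquad i=1,\dots,m.$$

**Fix a site that minimizes $(k_m,k_{m-1},\dots,k_1)$ lexicographically.** Call a level *tight* if $i=\dim Z(\eta)\ge1$ and $\dim U(\eta)=k_i$.

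Choose $r_0>0$ such that the closed ball of radius $r_0$ around $\bar p$ lies in $\Omega_0$. Let $Q$ be the closed ball of radius $r_0$ around $p$. In the next two lemmas, $\eta$ is tight and $h$ is given by Lemma A.

### II.4 Nearly flat directions propagate

**Lemma C.** *Let $q\in Q$ be a sequence with $|\lim q-\bar p|<r_0$, $h(q)=O(\eta)$ and $z_p(q-p)=O(\delta)$. Put $\lambda=(\varepsilon/\delta)^{1/4}$ and $q'=(1-\lambda)q+\lambda p$. For every $B\in U(\eta)$ there are a sequence $B'\to B$ and a constant $c>0$ such that*
$$S_{q'}(cB')=o(\eta),\qquad z_{q'}(B')=o(\delta).$$

*Proof.* We have $\lambda\to0$ and $h(q')=O(\eta)$. By (5), $x(q')-x(p)=O(\delta)$, so
$$z_{q'}(D)=z_p(D)+O(\delta|D|). \tag{6}$$
The pair $(q',\lambda^2\delta)$ is a site. Denote its spaces and numbers by $U',Z',k_i'$. We claim that, for every level $\tilde\eta\ge\eta$,
$$Z'(\lambda\tilde\eta)\supseteq Z(\tilde\eta),\qquad U'(\lambda\tilde\eta)\subseteq U(\tilde\eta). \tag{7}$$

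For the first inclusion, let $D\to0$ be admissible for $(p,\delta,\tilde\eta)$, scaled so that $S_p(D)\le\tilde\eta$. By (4), $h(p\pm D)=O(\tilde\eta)$. Since
$$q'\pm\lambda D=(1-\lambda)q+\lambda(p\pm D),$$
convexity and (4) give $S_{q'}(\lambda D)=O(\tilde\eta)$. Hence $S_{q'}(\lambda^2D)=O(\lambda\tilde\eta)$. By (6), $z_{q'}(\lambda^2D)/(\lambda^2\delta)$ has the same limit as $z_p(D)/\delta$.

For the second inclusion, let $D$ be admissible for $(q',\lambda^2\delta,\lambda\tilde\eta)$, scaled so that $q'\pm D\in Q$ and $S_{q'}(D)\le\tilde\eta$. Then $h(q'\pm D)=O(\tilde\eta)$. Lemma A gives a constant $a>0$ with $h(p-a(q'-p))=O(\eta)$. Now
$$p\pm\frac a{1+a}D=\frac a{1+a}(q'\pm D)+\frac1{1+a}\big(p-a(q'-p)\big).$$
Thus $S_p\big(\frac a{1+a}D\big)=O(\tilde\eta)$. Also $z_p(D)=O(\delta)$ by (6). This proves (7).

Let $i=\dim Z(\eta)$. For $l>i$, a level attaining $k_l$ is at least $\eta$, so (7) gives $k_l'\le k_l$. It also gives
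$$k_i'\le\dim U'(\lambda\eta)\le\dim U(\eta)=k_i.$$
Lexicographic minimality forces equality throughout. Hence $U'(\lambda\eta)=U(\eta)$, which gives the required $B'$. ∎

### II.5 The magnified Bayes risk

For $\bar D\in V$ and $u\in\mathbb R^m$, define
$$G(\bar D,u)=\sup_{\kappa>0}\ \lim_j\Big(\inf\Big\{\frac{h(p+D)}\eta:\ p+D\in Q,\ |D-\bar D|<\kappa,\ \Big|\frac{z_p(D)}\delta-u\Big|<\kappa\Big\}\Big).$$
This function takes values in $[0,\infty]$ and is lower semicontinuous.

Every sequence with $p+D\in Q$, $D\to\bar D$ and $z_p(D)/\delta\to u$ satisfies $\lim h(p+D)/\eta\ge G(\bar D,u)$. When $G(\bar D,u)$ is finite, some such sequence attains equality: choose near-minimizers while letting $\kappa$ tend to zero slowly. Call it a *recovery sequence*. Convex combinations of recovery sequences show that $G$ is convex.

If $G(0,u)<\infty$, then $u\in Z(\eta)$ by Lemma A. Conversely, if $u\in Z(\eta)$, then (4) shows that $G(0,\pm cu)<\infty$ for some $c>0$. By convexity, $G(0,\cdot)$ is bounded near $0$ in $Z(\eta)$.

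**Lemma D.** *Let $B\in U(\eta)$ with $|B|<r_0$, and put $C=C_{\bar p}(B)$. For all $u$,*
$$G(B,(I+C)u)+G(-B,(I-C)u)\le2G(0,u).$$
*Moreover, $Z(\eta)$ is invariant under $C$.*

*Proof.* Assume $G(0,u)<\infty$. On the open interval $|s||B|<r_0$, put $\varphi(s)=G(sB,(I+sC)u)$. This function is convex and lower semicontinuous.

Suppose $\varphi(s)<\infty$. Take a recovery sequence $D$ for this value and apply Lemma C to $q=p+D$. Since $h(q')\le h(q)+o(\eta)$, the sequence $q'-p$ is also a recovery sequence.

Write $M=M(\bar p)$. Apply (5) to $p$ and $q'$. The first bracket tends to the invertible matrix $(I+sC)M$, so
$$(x(q')-x(p))/\delta\to-M^{-1}u.$$
The second identity in (5), together with $z_{q'}(B')=o(\delta)$, now gives $z_p(B')/\delta\to Cu$. For small $c$, the sequences $q'-p\pm cB'$ are therefore competitors for $\varphi(s\pm c)$. Since $S_{q'}(cB')=o(\eta)$,
$$\varphi(s+c)+\varphi(s-c)\le2\varphi(s).$$

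So $\varphi$ is affine near every point where it is finite. Its domain of finiteness is then an open interval on which it is affine. By lower semicontinuity, this domain is also relatively closed. Thus $\varphi$ is affine on $[-1,1]$, which proves the inequality.

Taking $u=0$ gives $G(-B,0)<\infty$. If $G(0,u)<\infty$, convexity then gives $G(0,(I+C)u/2)<\infty$. Such vectors $u$ span $Z(\eta)$, so this space is invariant. ∎

### II.6 End of the proof

Let $E=\bigcap_\eta U(\eta)$, where $\eta$ ranges over all levels. By (F1) and (F2), every $d^*$-dimensional subspace contains a sequence of vectors of norm $\rho$ that is admissible at all levels. So $E$ meets every such subspace nontrivially, and $\operatorname{codim}E<d^*$.

Since $E$ is neutral at $\bar p$, the hypothesis gives $B\in E$ whose twist $C$ has a non-real eigenvalue. Scale $B$ so that $|B|<r_0$. Let $\Pi\ne0$ be the real spectral projector of $C$ for its non-real eigenvalues.

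*A minimal level.* Among levels with $\Pi Z(\eta)\ne\{0\}$, choose $\eta_0$ minimizing $\dim U(\eta)+\dim Z(\eta)$. Write $U=U(\eta_0)$ and $Z=Z(\eta_0)$. Every level $\eta\le\eta_0$ with $\Pi Z(\eta)\ne\{0\}$ has these same two spaces.

Such levels are tight. Indeed, a level with $\dim Z(\eta)\ge\dim Z$ is either at least $\eta_0$, or is at most $\eta_0$ and has $Z(\eta)=Z$. In both cases $U(\eta)\supseteq U$.

*A correction.* Fix a complement $W$ of $U$ in $V$. Suppose $U(\eta)=U$, $D\to0$ and $z_p(D)/\delta\to2v$. We claim there is a sequence $D'\in W$ with
$$D'\to0,\qquad z_p(D')/\delta\to v,\qquad S_p(D')\le\tfrac12S_p(D)+o(\eta). \tag{8}$$
Take admissible sequences $B^l$ converging to a basis of $U$. There are coefficients $t_l\to0$ such that $D'=\frac12(D-\sum_lt_lB^l)\in W$. Convexity gives $S_p(\sum_lt_lB^l)=o(\eta)$, and (8) follows.

*The critical level.* By (8), some sequence $D^0\to0$ in $W$ satisfies $S_p(D^0)\le\eta_0$ and $z_p(D^0)/\delta\to u_0$, with $\Pi u_0\ne0$. Put $r=|\Pi u_0|/2$ and
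$$\mathcal D=\{D\in W:\ |D|\le r_0,\ |\Pi z_p(D)|\ge r\delta,\ |z_p(D)|\le(|u_0|+3r)\delta\},\qquad \eta_*=\min_{\mathcal D}S_p.$$
The set $\mathcal D$ is compact and contains $D^0$, so $\eta_*\le\eta_0$. By (F2) and $\varepsilon=o(\delta)$, we have $\eta_*>0$.

The sequence of minimizers is admissible at level $\eta_*$. Its limit lies in $U\cap W=\{0\}$, so $\Pi Z(\eta_*)\ne\{0\}$. Hence $\eta_*$ is tight, with spaces $U$ and $Z$.

*The contradiction.* Construct $h$ and $G$ at level $\eta_*$. By Lemma D, $Z$ is invariant under $C$. Since $\Pi Z\ne\{0\}$, it contains an invariant plane $F\subset\operatorname{range}\Pi$. In suitable coordinates $F\cong\mathbb C$, the matrix $C$ acts as multiplication by a non-real number.

The restrictions of $G(0,\cdot)$ and $G(\pm B,\cdot)$ to $F$ satisfy the hypotheses of Lemma B, by convexity of $G$ and Lemma D. So there is $K\ge1$ with $G(0,\cdot)<K$ on all of $F$.

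Choose $v\in F$ with $|v|=2r$, and let $D$ be a recovery sequence for $G(0,4NKv)$. Lemma A gives $S_p(D/(NK))\le2\eta_*$, so $S_p(D/(2NK))\le\eta_*$. Apply (8) to $D/(2NK)$. We obtain $D'\in\mathcal D$ with
$$S_p(D')\le\tfrac12\eta_*+o(\eta_*)<\eta_*.$$
This contradicts the definition of $\eta_*$. ∎

## III. Proofs of Theorem 4.3 and Lemma 5.4

Let $g(\pi,A)=P(A\pi-\nabla R(\pi))$. Write $B_T$ for the operator $PBP$ on $T$. Then $\partial_\pi g=A_T-H$. Its symmetric part is negative definite, so it is invertible at every full-support $\pi$. For the same reason $-g(\cdot,A)$ is strictly monotone, so its zero is unique. The implicit function theorem makes this zero continuous in $A$.

For $u\in T$, the direction $B=u\mathbf 1^\top-\mathbf 1u^\top$ gives $z_A(B)=PB\pi^*=u$. The target is therefore regular.

Let $B\ne0$ be neutral. Then $B\pi^*=c\mathbf 1$ for some $c$, and $c=\pi^{*\top}B\pi^*=0$. Since $\mathbb R^n=\mathbb R\pi^*\oplus T$, it follows that $B_T\ne0$. The twist is $C=B_T(A_T-H)^{-1}$.

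Up to a nonzero constant factor, $\det(I+tC)$ equals $\det(I-K_t)$, where
$$K_t=H^{-1/2}(A_T+tB_T)H^{-1/2}.$$
For real $t$ this matrix is skew, so $\det(I-K_t)\ge1+\|K_t\|_{\rm op}^2$. The polynomial $\det(I+tC)$ is thus nonconstant and has no real root. Hence $C$ has a non-real eigenvalue.

The only real subspace is $\{0\}$, so Corollary 4.2 applies with $d^*=n(n-1)/2$. For the upper bound, the expectation of $\sum_{y<y'}(\theta_{yy'}-\hat A_{yy'})^2$ is uniquely minimized at $A$. Decode by solving the game. ∎

For Lemma 5.4, independence shows that the risk is $|g(\pi,A)|^2$. Its gradient is $2(\partial_\pi g)^\top g$, which vanishes only when $g=0$. ∎

## IV. Proof of Theorem 5.1

Let $g(\pi,A)$ be the left side of (3). The summand is antisymmetric in $y,y'$, so $g\in T$. Also $g(\pi_{\rm ref},0)=0$.

Write $\pi=\pi_{\rm ref}$ and $\Lambda=\operatorname{diag}(\pi)-\pi\pi^\top$, which is invertible on $T$ and kills $\mathbf 1$. At $(\pi,0)$,
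$$M=-2\psi''(0)\Lambda H,\qquad z_0(B)=2\psi'(0)\Lambda B\pi.$$
The first map is invertible and the second is onto. The implicit function theorem gives a unique local branch, which is a regular target.

As in Appendix III, a nonzero neutral $B$ has $B\pi=0$ and $B_T\ne0$. The part of (3) that is linear in the margins is
$$g^\circ_y=\sum_{y'}\pi_y\pi_{y'}B_{yy'}\big[\psi'(r_{y'}-r_y)+\psi'(r_y-r_{y'})\big].$$
The bracket has zero derivative at $r=0$. Using $B\pi=0$, we get $\partial_\pi g^\circ=2\psi'(0)\Lambda B_T$.

The twist is therefore similar to a nonzero multiple of the skew matrix $H^{-1/2}B_TH^{-1/2}$, and so has a non-real eigenvalue. The same holds for all $A$ near $0$. Otherwise, unit neutral directions with real spectra at points $A_j\to0$ would have a limit of the same kind at $0$. Apply Corollary 4.2, and use the square loss for the upper bound. ∎

## V. Proof of Theorem 5.2

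**Lower bound.** Put $n_0=2k+2$, and divide the responses into $n_0$ blocks whose sizes differ by at most one. Lift each $n_0\times n_0$ margin matrix $A'$ to a block-constant matrix $A$.

The loss has a block-constant minimizer at $A$. In the convex case, average any minimizer over permutations within blocks. If the minimizer is unique, it is already invariant. Restricting to block-constant outputs therefore gives a stable direct loss for $A'$, whose minimizers also minimize the original loss. It has $kn_0<n_0(n_0-1)/2$ outputs. Decode by summing the original decoded policy over blocks, which cannot increase $\ell_1$ error.

The block masses of $\pi^*(A)$ form the Nash policy of $A'$ whose reference policy is the vector of block proportions. As $n\to\infty$, this converges to the Nash policy for the uniform reference. The convergence is uniform in $A'$, by joint continuity on a compact set.

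Theorem 4.3, applied with $n_0$ responses, now gives one positive lower bound for all large $n$. For each of the finitely many remaining $n\ge n_0$, apply it directly, since $kn<n(n-1)/2$.

**Upper bound.** We unroll regularized mirror descent (cf. Sokota et al., 2023). The outputs are $v_1,\dots,v_k\in[-1,1]^n$. With $\beta=\tau/2$, define
$$s_0=0,\qquad s_t=\frac{s_{t-1}+\beta v_t}{1+\beta\tau},\qquad \pi_t\propto\pi_{\rm ref}\,e^{s_t}.$$
The decoder returns $\pi_k$. For small $\gamma>0$, use the symmetric loss
$$\sum_{t=1}^k\gamma^t\big(|v_t|^2-2v_t^\top\hat A\pi_{t-1}\big).$$
In the variables $\gamma^{t/2}v_t$, its Hessian is $2I+O(\sqrt\gamma)$, uniformly on the cube. So it is convex for small $\gamma$. The optimality conditions give $v_t=A\pi_{t-1}+O(\gamma)$, because $A\pi_{t-1}\in[-1,1]^n$. As $\gamma\to0$, the minimizer thus tends, uniformly in $A$, to the iteration $v_t=A\pi_{t-1}$.

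For that iteration, put $a_t=s_t-A\pi^*/\tau$ and $e_t=\pi_t-\pi^*$. Then
$$a_t=\frac{a_{t-1}+\beta Ae_{t-1}}{1+\beta\tau}.$$
Let $\kappa(a)=\log\mathbb E_{\pi^*}e^a-\mathbb E_{\pi^*}a$. This function is convex, vanishes at $0$, and has Hessian form at most $\|\cdot\|_\infty^2$. Moreover, $\kappa(a_t)=\mathrm{KL}(\pi^*\|\pi_t)$ and $\nabla\kappa(a_t)=e_t$.

We have $e_t^\top Ae_t=0$. By Pinsker's inequality, $\|Ae_t\|_\infty^2\le\|e_t\|_1^2\le2\kappa(a_t)$. Therefore
$$\kappa(a_t)\le\frac{\kappa(a_{t-1}+\beta Ae_{t-1})}{1+\beta\tau}\le\frac{1+\beta^2}{1+\beta\tau}\,\kappa(a_{t-1})=\frac{4+\tau^2}{4+2\tau^2}\,\kappa(a_{t-1}).$$
Since $\kappa(a_0)\le2/\tau$, Pinsker's inequality gives the stated bound with $2$ in place of $3$. Choose $\gamma$ small enough to stay within the difference. ∎

## VI. Proof of Theorem 5.3

Write $n=2k+1$. Skew matrices of odd order are singular, so every $A$ near $A_0$ has rank $2k$ and a full-support policy $\pi$ in its kernel. A maximal lottery $\pi'$ satisfies $A\pi'\le0$ and $\pi^\top A\pi'=0$. Hence $A\pi'=0$ and $\pi'=\pi$.

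Take $g(\pi,A)=PA\pi$. If $w\in T$ and $Aw=c\mathbf 1$, then $c=\pi^\top Aw=0$, so $w=0$. Thus $M=A_T$ is invertible and the target is regular. As in Appendix III, $B\mapsto B_T$ is injective on neutral directions. By dimension, it maps them onto all skew forms on $T$.

Choose a basis of $T$ in which the form $A_T$ has the matrix $J$ below, and consider the forms
$$B_T=\begin{pmatrix}X&Y\\Y&-X\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},$$
where $X,Y$ are skew $k\times k$ matrices. They form a space of dimension $k(k-1)$. Each anticommutes with $J$, so $B_TJ^{-1}$ is skew. The twist is similar to this matrix, and so has a non-real eigenvalue unless $B=0$.

A real subspace meets this space only at $0$, and both lie in the neutral space, whose codimension is $2k$. Every real subspace therefore has codimension at least
$$2k+k(k-1)=\frac{n^2-1}4.$$
Corollary 4.2 gives the lower bound.

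For the upper bound, let $\Sigma$ range over skew matrices for which $\Sigma^\top\Sigma$ is an orthogonal projector of rank $2k$. These form the manifold $O(n)/(U(k)\times O(1))$, of dimension $k^2+k=(n^2-1)/4$. Use the loss $-\operatorname{tr}(\Sigma^\top\hat A)$.

By the singular value decomposition, its risk is uniquely minimized by the polar factor of $A$. This factor is continuous on matrices of constant rank, and its kernel is $\mathbb R\pi$. Restrict the outputs to a chart around the polar factor of $A_0$, and decode the kernel. This gives a stable loss with bias zero on a ball around $A_0$. ∎
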